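\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[onehalfspacing]{setspace}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\F}{\mathcal{F}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\uv}{\underline{v}}

\title{Medians of Mixtures: A Short Proof of Preker's Theorem on Cursed Trade Under Knightian Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{preker_2025} studies a two-player trading game whose players are fully cursed and have maxmin preferences over a symmetric band of type distributions.
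If the median type is uncertain, then in every equilibrium with trade both players use cut-offs above the true median, and exactly one such equilibrium is symmetric.
We give a short, self-contained proof of this theorem.
It rests on one observation: against an opponent who offers to trade with positive probability, the optimal cut-off is the median of an explicit mixture of the two boundaries of the band.
\end{abstract}

\noindent\textbf{JEL Classification:}\quad C72, D81, D82, D91

\section{Introduction}\label{sec:intro}

Aversion to Knightian uncertainty is commonly associated with a reluctance to trade.
\citet{preker_2025} exhibits a game in which it has the opposite effect, provided that players are \emph{cursed} in the sense of \citet{eyster_rabin_2005} and thus overlook what an opponent's action says about that opponent's information.
The purpose of this note is to derive Preker's main theorem from a single formula for best responses.

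In the game, each of two players privately draws a number and decides whether to propose a swap.
The swap takes place if both propose it, and whoever ends up with the larger number wins.
A cursed player who knows the distribution of the numbers, and whose opponent sometimes proposes, follows an easy rule: propose below the median.

Suppose now that players only know that the distribution function lies between two boundaries $F_l\le F_h$, and that they judge each action by its worst case.
The theorem concerns bands that are symmetric around the true distribution and leave the median uncertain.
It says that in every equilibrium with trade, both players keep proposing beyond the true median, and that exactly one of these equilibria is symmetric.

Why should that be?
We show that the easy rule is still in force, except that it is applied to a different distribution.
If the opponent proposes with probability $p>0$, a player proposes below the median of
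\[
wF_l+(1-w)F_h, \qquad\text{where } w=\min\left\{1,\tfrac{1}{2p}\right\}.
\]
By symmetry, the fifty-fifty mixture of the boundaries has the true median.
But $w>\half$ unless the opponent proposes with certainty, which does not happen in an equilibrium with trade.
The mixture therefore leans towards $F_l$, the distribution with the higher types, and its median lies above the true one.
This disposes of symmetric and asymmetric equilibria at once.
For the symmetric one, it only remains to note that a product of nonnegative increasing functions is increasing.

Section~\ref{sec:literature} relates the argument to earlier work.
Section~\ref{sec:model} describes the game and the equilibrium concept, Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:conclusion} concludes.
The two proofs are in Appendix~\ref{app:proofs}.

\section{Literature}\label{sec:literature}

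The model and the theorem are due to \citet[Theorem~5.9]{preker_2025}, whose proof is the only earlier one we are aware of.
That proof computes the worst-case values of both actions (Lemma~A.1), shows that best responses are cut-off strategies, bounds their thresholds (Lemma~A.2), and confines equilibrium thresholds to the interval of possible medians (Proposition~5.7).
After a change of variables that makes types uniform, it excludes thresholds at or below the true median by a case distinction over the two players.
The symmetric equilibrium is then obtained as the fixed point of a quotient, whose monotonicity is the subject of a further lemma (Lemma~A.3).

We keep the beginning and the end of this route.
We repeat the computation of the two worst-case values and deduce the cut-off form from the monotonicity of their difference, and we finish with the intermediate value theorem.
The median rule under a known distribution, and the case $p\le\half$ of our Lemma~\ref{lem:median}, also appear in \citet[Proposition~4.4 and Lemma~A.2]{preker_2025}.
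What we add is the representation of the best response as the median of a mixture for all $p>0$, and a rearrangement of the equilibrium condition that is visibly monotone.
They make the preliminary bounds, the localization, the change of variables, the case distinction over players, and the quotient lemma unnecessary.

Preker's equilibrium concept joins the cursed equilibrium to the maxmin preferences of \citet{gilboa_schmeidler_1989}, within the framework of \citet{decerf_riedel_2020}; see \citet{kajii_ui_2005} for earlier equilibrium concepts with multiple priors.
The benchmarks that make the theorem surprising are the no-trade results of \citet{milgrom_stokey_1982} and \citet{dow_werlang_1992}.
The economic explanation, namely that a cursed player regards the opponent's action as a coin toss that hedges uncertainty, is given by \citet{preker_2025}, who traces it to \citet{raiffa_1961}.
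No result from any of these papers is used in our proofs.

\section{The Trading Game With Uncertainty}\label{sec:model}

There are two players $k\in\{1,2\}$, and $-k$ denotes the opponent of $k$.
Each privately observes a type in $[0,1]$, after which they simultaneously choose to offer trade ($tr$) or to refuse it ($nt$).
Types are exchanged exactly when both choose $tr$.
The player who then holds the higher type receives utility $1$, and the other receives $0$.
Ties will have probability zero under every distribution considered.

\begin{assumption}\label{ass:band}
Types are drawn independently from $F^*$.
The functions $F_l\le F^*\le F_h$ are continuous and strictly increasing distribution functions on $[0,1]$, equal to $0$ at $0$ and to $1$ at $1$, and
\begin{equation}\label{eq:symmetry}
F_l\big({F^*}^{-1}(1-q)\big)=1-F_h\big({F^*}^{-1}(q)\big)\qquad\text{for all } q\in[0,1].
\end{equation}
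Players regard types as independent draws from an unknown member of the set $\F$ of continuous distribution functions $F$ with $F_l\le F\le F_h$.
\end{assumption}

\noindent We write $m={F^*}^{-1}(\half)$ for the true median.
A strategy of player $k$ is a measurable map $\sigma_k$ that assigns to each type $\theta$ a probability $\sigma_k(tr\mid\theta)$ of offering trade.
Its \emph{trade probability} is
\[
p_k=\int_0^1\sigma_k(tr\mid\theta)\,\mathrm{d}F^*(\theta).
\]
It is a \emph{cut-off strategy with threshold $t$} if it plays $tr$ at all types below $t$ and $nt$ at all types above $t$, in which case $p_k=F^*(t)$.
The behavior of type $t$ itself is left free.

A cursed player knows the opponent's trade probability $p$, but treats the opponent's action as independent of the opponent's type.
After refusing, the player wins if the opponent's type is lower.
After offering, the player wins if the opponent offers and has a higher type, or refuses and has a lower one.
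The worst-case perceived utilities of type $\theta$ are thus
\begin{equation}\label{eq:values}
\begin{aligned}
\uv(nt\mid\theta,p)&=\inf_{F\in\F}F(\theta),\\
\uv(tr\mid\theta,p)&=\inf_{F\in\F}\big[\,p\,(1-F(\theta))+(1-p)\,F(\theta)\,\big].
\end{aligned}
\end{equation}
The following is Definition~3.3 of \citet{preker_2025}, specialized to this game.

\begin{definition}\label{def:equilibrium}
A strategy $\sigma_k$ is a \emph{(maxmin cursed) best response} to $\sigma_{-k}$ if, at every type $\theta$, each action it plays with positive probability maximizes $\uv(\cdot\mid\theta,p_{-k})$ over $\{nt,tr\}$.
A pair of mutual best responses is a \emph{cursed Knight-Nash equilibrium under $F^*$}, or \emph{equilibrium} for short.
It is \emph{non-trivial} if $p_1>0$ or $p_2>0$, and \emph{symmetric} if $\sigma_1=\sigma_2$.
\end{definition}

\section{Equilibrium Thresholds as Medians}\label{sec:results}

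\subsection{How Cursed Players Weigh the Two Boundaries}

For $p\in(0,1]$, let
\[
w(p)=\min\left\{1,\tfrac{1}{2p}\right\}
\qquad\text{and}\qquad
G_p=w(p)\,F_l+\big(1-w(p)\big)\,F_h .
\]
Like $F_l$ and $F_h$, the mixture $G_p$ increases continuously and strictly from $0$ to $1$.
It therefore has a unique median $G_p^{-1}(\half)$, which lies in $(0,1)$.

\begin{lemma}\label{lem:median}
Under Assumption~\ref{ass:band}, the best responses to a strategy with trade probability $p>0$ are exactly the cut-off strategies with threshold $G_p^{-1}(\half)$.
\end{lemma}

\noindent The weights have a simple origin.
Refusing is a bet that the opponent's type is low, and its worst case is $F_l$.
Offering amounts to the same bet with stake $1-2p$, plus a constant.
For $p\le\half$, both actions have the same worst case, so $F_h$ plays no role.
For $p>\half$, the stake turns negative and $F_h$ enters the comparison, but only in proportion $(2p-1):1$ to $F_l$.

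\subsection{Why Thresholds Exceed the True Median}

\begin{theorem}[\citealp{preker_2025}]\label{thm:main}
Let Assumption~\ref{ass:band} hold, and suppose that $F_h^{-1}(\half)<F_l^{-1}(\half)$.
\begin{enumerate}
\item[(i)] In every non-trivial equilibrium, both players use cut-off strategies with thresholds strictly greater than $m$.
\item[(ii)] Exactly one $\theta^*\in(m,1)$ satisfies
\begin{equation}\label{eq:threshold}
F_l(\theta^*)=\big(1-2F^*(\theta^*)\big)F_h(\theta^*)+F^*(\theta^*).
\end{equation}
The profile in which both players use the cut-off strategy with threshold $\theta^*$ is a non-trivial equilibrium.
Up to the behavior of type $\theta^*$, it is the only symmetric one.
\end{enumerate}
\end{theorem}

\begin{remark}
The statement spells out two conventions that the original takes from its context.
First, it concerns non-trivial equilibria.
This cannot be avoided: for $p=0$ the two values in \eqref{eq:values} agree, so every profile with $p_1=p_2=0$ is an equilibrium.
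Second, the original prints \eqref{eq:threshold} with $\theta^*$ in place of $F^*(\theta^*)$, having normalized $F^*$ to be uniform.
Equation~\eqref{eq:threshold} reduces to that form for uniform types and is valid for general $F^*$.

There is no other positive solution of \eqref{eq:threshold}.
At a type in $(0,m)$, the right-hand side exceeds $F^*$ and hence $F_l$.
At $m$ it equals $\half>F_l(m)$, by \eqref{eq:median} below, and at $1$ it equals $0$.
\end{remark}

\noindent The localization on which the original proof builds is now a by-product.
As $F_l\le G_p\le F_h$, the median of $G_p$ lies between $F_h^{-1}(\half)$ and $F_l^{-1}(\half)$, which gives Proposition~5.7 of \citet{preker_2025}.
The proof also shows how little of the symmetry is needed.

\begin{remark}\label{rmk:symmetry}
Equation~\eqref{eq:symmetry} and the hypothesis on the medians enter only through
\[
F_l(m)<\half\qquad\text{and}\qquad F_l(m)+F_h(m)\le1 .
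\]
Theorem~\ref{thm:main} therefore remains true if they are replaced by these two inequalities at the single type $m$.
\end{remark}

\noindent The second inequality cannot simply be dropped.

\begin{example}
Let $F^*$ be uniform.
Let $F_l$ interpolate linearly between $(0,0)$, $(\frac25,\frac3{10})$, $(\frac34,\frac12)$, and $(1,1)$, and let $F_h$ interpolate linearly between $(0,0)$, $(\frac25,\frac9{10})$, and $(1,1)$.
Then $F_l\le F^*\le F_h$ and $F_l(\half)<\half$, but $F_l(\half)+F_h(\half)>1$.
The median of $G_{2/5}=F_l$ is $\frac34$, and the median of $G_{3/4}=\frac23F_l+\frac13F_h$ is $\frac25$.
By Lemma~\ref{lem:median}, whose proof does not use \eqref{eq:symmetry}, the thresholds $\frac25$ and $\frac34$ form an equilibrium.
One of them lies below the true median.
\end{example}

\section{Conclusion}\label{sec:conclusion}

In Preker's trading game, a cursed maxmin player whose opponent sometimes offers trade acts like a cursed player with a single prior, a mixture of the two boundaries of the band.
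In a non-trivial equilibrium, this mixture gives more than half of its weight to the boundary with the higher types.
For a symmetric band with an uncertain median, that is the whole reason why players trade more than they would under a known distribution.

The argument uses that the type distribution affects each player's payoff through one number, the probability of holding the higher type.
We leave open whether a similar representation exists when payoffs depend on the size of the difference between types.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
The first infimum in \eqref{eq:values} is $F_l(\theta)$.
The expression in the second is $p+(1-2p)F(\theta)$, which is minimized by $F_l$ if $p\le\half$ and by $F_h$ if $p>\half$.
Hence,
\begin{equation}\label{eq:difference}
\uv(nt\mid\theta,p)-\uv(tr\mid\theta,p)=
\begin{cases}
2pF_l(\theta)-p&\text{if }p\le\half,\\
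F_l(\theta)+(2p-1)F_h(\theta)-p&\text{if }p>\half.
\end{cases}
\end{equation}
In both cases, this equals $2p\big(G_p(\theta)-\half\big)$, which is negative below the median of $G_p$, zero at it, and positive above it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation~\eqref{eq:symmetry} at $q=\half$ gives $F_l(m)+F_h(m)=1$.
The two summands cannot both be $\half$, because $F_l$ and $F_h$ have different medians.
Thus,
\begin{equation}\label{eq:median}
F_l(m)<\half<F_h(m).
\end{equation}

(i) Consider an equilibrium with, say, $p_2>0$.
By Lemma~\ref{lem:median}, player~1 uses a cut-off strategy with threshold in $(0,1)$, so $p_1\in(0,1)$.
The same then follows for player~2.
Each threshold is therefore the median of $G_p$ for some $p\in(0,1)$.
For such $p$ we have $w(p)>\half$, so that
\[
G_p(m)<\half F_l(m)+\half F_h(m)=\half ,
\]
and the median of $G_p$ exceeds $m$.

(ii) By (i), the only candidates for a symmetric non-trivial equilibrium are cut-off strategies with a common threshold $\theta\in(m,1)$, and hence with $p=F^*(\theta)>\half$.
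By Lemma~\ref{lem:median}, such a profile is an equilibrium if and only if $G_p(\theta)=\half$, that is, if and only if the second line of \eqref{eq:difference} vanishes.
This is Equation~\eqref{eq:threshold}, which can be written as
\[
F_l(\theta)+2\big(F^*(\theta)-\half\big)\big(F_h(\theta)-\half\big)=\half .
\]
On $[m,1]$, both factors in parentheses are nonnegative and increasing.
The left-hand side thus increases strictly and continuously from $F_l(m)<\half$ to $\tfrac32$, and takes the value $\half$ at exactly one point $\theta^*\in(m,1)$.
\end{proof}

\end{document}
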